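# The Expected Jacobian Outerproduct on a Manifold: Collapse to Twice the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected Jacobian outerproduct (EJOP) is computed from a distance-based estimate of the class probabilities, and is then itself used as a distance. When the inputs lie on an $m$-dimensional manifold, the result depends on the distance used to compute it, even with infinite data. We ask what happens when the computation is repeated until the two distances agree. With a ridge $\epsilon$, the iteration always converges. From almost every start, all eigenvalues of the limit beyond the first $2m$ are at most $(m+1)(2m+1)\epsilon$, whatever the labels, the number of classes and the ambient dimension. Both the index $2m$ and the constant are optimal. When the class probabilities have a full-rank Jacobian along the manifold, the possible ranks of finite limits as $\epsilon\to0$ are exactly $m+1,\dots,2m$. We also give finite-sample guarantees, and a three-class example in which the collapse erases the distinction between two classes.

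## 1 Introduction

Distance-based classifiers estimate the vector $f(x)$ of class probabilities by averaging the labels of points near $x\in\mathbb R^d$, in a norm $\|v\|_M=(v^\top Mv)^{1/2}$. Extending the gradient outerproduct of [2], Trivedi and Wang [1] take $M$ to be the EJOP $\mathbb E[J_fJ_f^\top]$. They estimate it by finite differences of a Euclidean local average, and prove consistency for inputs with a density in $\mathbb R^d$. Their experiments, however, are largely on images, which are more commonly modelled by a manifold of dimension $m\ll d$. There the finite differences step off the data. The resulting Jacobian depends on how the estimate extrapolates, and hence on the initial metric. Since the EJOP is meant to improve on that metric, it is natural to use it and estimate again. *Which metric does this process settle on, and how many directions does it keep?*

Such iterations are familiar from structural adaptation [3, 4] and recursive feature machines [5]. Their low-rank output is usually explained by a multi-index structure in the target; see [6, 7] for guarantees of this kind for related kernel methods. On manifolds, gradient outerproducts were studied for a fixed ambient metric in [8]. A localized iteration, for data spread around a manifold, is analysed in [9]. Closest to our analysis is the work of Radhakrishnan, Belkin and Drusvyatskiy [10]. For linear predictors they identify the iteration with reweighted least squares for the log-determinant [11, 12], and its fixed points with first-order critical points. We use the same variational structure. First-order conditions allow fixed points of full rank, however. We know of no result for this objective (see also [13, 14]) that bounds the rank reached from a generic start by the intrinsic dimension alone.

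We show that at most $2m$ directions survive, with no structural assumption on the labels. A low-rank learned metric is therefore not, by itself, evidence of a multi-index model. The number $2m$ is also the dimension in which Whitney's generic projection gives an immersion, although our proof uses no topology. It averages a second variation over a family of linear deformations, in the spirit of Lawson and Simons [15]. We also prove that analytic iterations avoid unstable fixed points without the invertibility assumptions of [16, 17], which our iteration violates at every point.

## 2 The Expected Jacobian Outerproduct on a Manifold

Let the inputs lie on an $m$-dimensional manifold $\mathcal X\subset\mathbb R^d$, and let $f:\mathcal X\to\mathbb R^c$ give the probabilities of the $c$ classes. At $x\in\mathcal X$, let the columns of $T\in\mathbb R^{d\times m}$ be an orthonormal tangent basis. Let the rows of $D\in\mathbb R^{m\times c}$ be the derivatives of $f$ along these columns. The data determine an ambient Jacobian $J\in\mathbb R^{d\times c}$ only through the constraint $T^\top J=D$. Extending $f$ by its value at the $M$-nearest point of $\mathcal X$ selects
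$$J_M=MT(T^\top MT)^{-1}D,\qquad\text{with EJOP}\qquad G(M)=\mathbb E\,[J_MJ_M^\top].$$
We keep the metric nonsingular with a ridge $\epsilon>0$, and study
$$M_{s+1}=F(M_s),\qquad F(M)=G(M)+\epsilon I. \tag{1}$$

### 2.1 Function Estimate

We use the $k$-NN weights of [1], since a small ball around a point off the manifold may be empty. Given $n$ i.i.d. samples $(X_i,Y_i)$, let $f_{n,M}(z)$ be the vector of class frequencies among the $k$ samples nearest to $z$ in $\|\cdot\|_M$, with ties broken by index. Let $\hat J_M(x)$ have $j$th row
$$\frac{f_{n,M}(x+te_j)^\top-f_{n,M}(x-te_j)^\top}{2t},$$
and put $\hat G(M)=\frac1n\sum_i\hat J_M(X_i)\hat J_M(X_i)^\top$. Section 6 shows that $\hat G(M)$ converges to $G(M)$.

## 3 Notation and Setup

We write $\mathcal P$ for the cone of positive definite $d\times d$ matrices, and $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues. For matrices, $\|\cdot\|$ is the spectral norm, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. A fixed point of $F$ is *unstable* if the derivative of $F$ there has an eigenvalue of modulus greater than one, and *stable* otherwise. For $r>m$ put
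$$\gamma_r=\frac{2r(r-m)}{(r+2)(r-1)}.$$
The numerator minus the denominator is $r(r-2m-1)+2$. Hence $\gamma_r>1$ exactly when $r>2m$, and in that case we put
$$\kappa_r=\frac{\gamma_r}{\gamma_r-1}=\frac{2r(r-m)}{r(r-2m-1)+2}.$$

Given $M$ and $x$, let $P$ be the orthogonal projector onto the column space of $M^{1/2}T$, and set
$$Q=I-P,\qquad K=M^{-1/2}J_M,\qquad B=KK^\top.$$
Then $QK=0$. We also write
$$S=M^{-1/2}F(M)M^{-1/2}=\mathbb EB+\epsilon M^{-1},$$
so $M$ is a fixed point exactly when $S=I$.

### 3.1 Assumptions

- **Inputs.** $\mathcal X$ is a compact smooth submanifold without boundary, not necessarily connected, of dimension $1\le m<d$. The input law $\mu$ has a density on $\mathcal X$ bounded away from zero.
- **Labels.** $f$ is smooth on $\mathcal X$.

Section 4 uses only $T^\top T=I_m$ and $\mathbb E\|D\|_F^2<\infty$. It applies to any such law of the pair $(T,D)$, including an empirical law of estimated tangent planes and slopes.

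## 4 Collapse of the Iterated Jacobian Outerproduct

> **Main Result**
>
> **Theorem 1.** Let $\epsilon>0$. For every $M_0\in\mathcal P$, the iteration (1) converges to a fixed point $M_\infty$. For Lebesgue-almost every $M_0$ this fixed point is stable. Every stable fixed point $M$ satisfies
> $$\lambda_r(M)\le\kappa_r\,\epsilon\qquad(2m<r\le d).$$
> In particular, if $d>2m$, then for almost every $M_0$,
> $$\lambda_{2m+1}(M_\infty)\le(m+1)(2m+1)\,\epsilon .$$

*Proof.* Convergence is Lemma 2. Stability of the limit from almost every start follows from Lemmas 1 and 5.

Let $M$ be a stable fixed point. By Lemma 3, the derivative of $F$ at $M$ is similar to a self-adjoint operator $\mathcal A_M$. Thus $\langle H,\mathcal A_MH\rangle\le\|H\|_F^2$ for all symmetric $H$. Apply Lemma 4 with $U$ the projector onto the top $r$ eigenvectors of $M$. Since $\mathbb EB=I-\epsilon M^{-1}$,
$$1\ \ge\ \frac{\gamma_r}{r}\sum_{i\le r}\Big(1-\frac{\epsilon}{\lambda_i(M)}\Big)\ \ge\ \gamma_r\Big(1-\frac{\epsilon}{\lambda_r(M)}\Big).$$
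For $r>2m$ this rearranges to the claim. ∎

### 4.1 Convergence of the iterates

Define
$$L(M)=\operatorname{tr}\big(M^{-1}F(M)\big)+\log\det M,\qquad \Delta(M)=\operatorname{tr}S-\log\det S-d\ \ge0 .$$
The first lemma adapts the majorization argument of [10, 12].

**Lemma 1.** *$F$ and $L$ are real-analytic on $\mathcal P$. For all $M,M'\in\mathcal P$,*
$$L(M')\le\operatorname{tr}\big(M'^{-1}F(M)\big)+\log\det M'. \tag{2}$$
*Consequently $\nabla L(M)=M^{-1}(M-F(M))M^{-1}$, and*
$$L(F(M))\ \le\ d+\log\det F(M)\ =\ L(M)-\Delta(M). \tag{3}$$

*Proof.* The matrix $J_MJ_M^\top$ is holomorphic in $M$ on the complex symmetric matrices with positive definite real part. It is locally bounded there by a constant times $\|D\|_F^2$. Its expectation is therefore analytic.

If $T^\top J=D$, then
$$J_{M'}^\top M'^{-1}(J-J_{M'})=D^\top(T^\top M'T)^{-1}T^\top(J-J_{M'})=0.$$
By Pythagoras,
$$J_{M'}\ \text{ minimizes }\ \operatorname{tr}(J^\top M'^{-1}J)\ \text{ subject to }\ T^\top J=D. \tag{4}$$
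Comparing with $J=J_M$ and taking expectations gives (2). Equality holds at $M'=M$, so the two sides have the same gradient in $M'$ there. This gives the formula for $\nabla L$. Taking $M'=F(M)$ gives (3). ∎

**Lemma 2.** *Every orbit of $F$ converges to a fixed point.*

*Proof.* We use the standard Łojasiewicz argument [18]. Since $L(M)\ge\sum_i(\epsilon/\lambda_i+\log\lambda_i)$, the sublevel sets of $L$ are compact in $\mathcal P$. By (3) the orbit stays in one of them.

Put $\delta_s=\|M_{s+1}-M_s\|_F$ and $\ell_s=L(M_s)-\lim_jL(M_j)$. Lemma 1 and compactness give a constant $C$ with
$$\delta_s^2\le C(\ell_s-\ell_{s+1}),\qquad\|\nabla L(M_s)\|_F\le C\delta_s .$$
If some $\ell_s=0$, the orbit is constant from then on, so assume otherwise.

Łojasiewicz's inequality states that near any point $M_*$, an analytic function satisfies $|L-L(M_*)|^\theta\le C'\|\nabla L\|_F$ for some $\theta\in(0,1)$ and $C'$. Cover the accumulation points of the orbit by finitely many such neighborhoods. For suitable $\theta$ and $C''$ we get $\ell_s^\theta\le C''\delta_s$ for all large $s$. By concavity,
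$$\ell_s^{1-\theta}-\ell_{s+1}^{1-\theta}\ge(1-\theta)\,\ell_s^{-\theta}(\ell_s-\ell_{s+1})\ge\frac{1-\theta}{CC''}\,\delta_s .$$
Hence $\sum_s\delta_s<\infty$. The limit is a fixed point by continuity. ∎

### 4.2 Bounding the derivative of $F$ from below

**Lemma 3.** *For symmetric $H\to0$,*
$$M^{-1/2}F\big(M^{1/2}(I+H)M^{1/2}\big)M^{-1/2}=S+\mathcal A_MH+O(\|H\|^2),$$
*where $\mathcal A_MH=\mathbb E[QHB+BHQ]$. Moreover*
$$\langle H',\mathcal A_MH\rangle=2\,\mathbb E\langle QH'K,QHK\rangle,$$
*so $\mathcal A_M$ is self-adjoint and positive semidefinite on symmetric matrices.*

*Proof.* Let $\tilde T=M^{1/2}T$, so that $D=\tilde T^\top K$. Uniformly in $T$,
$$\tilde T\big(\tilde T^\top(I+H)\tilde T\big)^{-1}\tilde T^\top=P-PHP+O(\|H\|^2).$$
With $M'=M^{1/2}(I+H)M^{1/2}$, it follows that
$$M^{-1/2}J_{M'}=(I+H)\big(P-PHP+O(\|H\|^2)\big)K=K+QHK+O(\|H\|^2\|K\|).$$
Taking the expected outerproduct gives the expansion. The bilinear formula follows from cyclicity of the trace. ∎

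It is hard to say which perturbation $\mathcal A_M$ expands. Its average expansion, however, is controlled by a dimension count.

**Lemma 4.** *Let $U$ be an orthogonal projector of rank $r>m$. Let $H_1,\dots,H_N$, with $N=(r+2)(r-1)/2$, be an orthonormal basis of the traceless symmetric matrices satisfying $H=UHU$. Then*
$$\frac1N\sum_{i=1}^N\langle H_i,\mathcal A_MH_i\rangle\ \ge\ \frac{\gamma_r}{r}\operatorname{tr}(U\,\mathbb EB),$$
*with equality if $U=I$.*

*Proof.* Adjoin $H_0=U/\sqrt r$ to obtain an orthonormal basis of all symmetric $H=UHU$. The sum $\sum_{i\ge0}H_iBH_i$ does not depend on the choice of this basis. If $u_1,\dots,u_r$ is an orthonormal basis of the range of $U$, the sum therefore equals
$$\frac14\sum_{j,l}(u_ju_l^\top+u_lu_j^\top)\,B\,(u_ju_l^\top+u_lu_j^\top)=\frac12\operatorname{tr}(UB)\,U+\frac12UBU .$$
Subtract $H_0BH_0=UBU/r$ and use $\langle H,\mathcal A_MH\rangle=2\,\mathbb E\operatorname{tr}(QHBH)$. This gives
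$$\sum_{i=1}^N\langle H_i,\mathcal A_MH_i\rangle=\mathbb E\Big[\operatorname{tr}(UB)\operatorname{tr}(QU)+\Big(1-\frac2r\Big)\operatorname{tr}(QUBU)\Big].$$
Here $\operatorname{tr}(QU)=r-\operatorname{tr}(PU)\ge r-m$, and the second term is nonnegative because $r\ge2$. Dividing by $N$ proves the bound. If $U=I$, then $\operatorname{tr}Q=r-m$ and $QB=0$, so equality holds. ∎

### 4.3 Avoiding unstable fixed points

The avoidance theorem of [17], which extends [16], requires a derivative that is invertible almost everywhere. For general smooth maps that requirement cannot be dropped [17, Remark 6]. Our map satisfies $F(\theta M)=F(M)$ for all $\theta>0$, so its derivative is never invertible. Analyticity is enough to replace this assumption.

**Lemma 5.** *Let $F$ be any real-analytic self-map of a connected open subset of a Euclidean space. The set of points whose orbit converges to an unstable fixed point is Lebesgue-null.*

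*Proof.* We use the center-stable manifold theorem for noninvertible $C^1$ maps ([19, Theorem 5.1], in the form of [17, Theorem 5]). It states that each unstable fixed point has an open neighborhood $O$ for which
$$W=\{z:F^i(z)\in O\text{ for all }i\ge0\}$$
is null. Countably many such neighborhoods cover all unstable fixed points. It thus suffices to show that $A=F^{-j}(W)$ is null for each of them and each $j$.

The maximal rank of the derivative of $F^l$ is nonincreasing in $l$. Fix $l$ so large that it has reached its final value $\rho$. By analyticity and connectedness, $F^{j+l}$ has rank $\rho$ almost everywhere.

Suppose $A$ is not null. Choose $x\in A$ at which $F^{j+l}$ has rank $\rho$, and such that every neighborhood of $x$ meets $A$ in positive measure. By the chain rule, $F^l$ has rank at least $\rho$ at $y=F^j(x)$. Its rank is therefore exactly $\rho$ near $y$.

By the constant rank theorem, $F^l$ is a submersion from a small neighborhood $V$ of $y$ onto an embedded $\rho$-dimensional manifold $Z$. As $y\in W$, we may take $V$ so small that $F^i(V)\subset O$ for $0\le i\le l$. Any point of $V$ that $F^l$ sends into $W$ then lies in $W$ itself. Since $W$ is null, Fubini's theorem shows that $Z\cap W$ is null in $Z$. (For $\rho=0$, null means empty.)

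On a small neighborhood $V'$ of $x$, the map $F^{j+l}$ is also a submersion into $Z$, so the preimage of $Z\cap W$ in $V'$ is null. This preimage contains $A\cap V'$, a contradiction. ∎

## 5 Bounds on the Number of Surviving Eigenvalues

### 5.1 Optimality of the upper bound

Let $\Pi_r$ be the projector onto the first $r$ coordinates.

> **Sharpness**
>
> **Theorem 2.** For each $m<r\le d$ there are a distribution satisfying our assumptions and a number $a>0$ with the following property. Whenever $\gamma_ra<a+\epsilon$, every $M_0$ in a neighborhood of $I$ has
> $$M_\infty=a\Pi_r+\epsilon I.$$
> Any $c\ge2$ is possible. If $c\ge m+2$, then $f$ can be taken to be an immersion.

For $r\le2m$ the condition holds for every $\epsilon>0$, so $2m$ directions can survive. For $r>2m$ it reads $a+\epsilon<\kappa_r\epsilon$. Thus none of the constants $\kappa_r$ in Theorem 1 can be lowered.

*Proof.* First let $d=r$. Start with the uniform law on a unit $m$-sphere in $\mathbb R^r$ and any nonconstant smooth $f$. If $c\ge m+2$, take an affine embedding into the simplex.

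Transforming this distribution by $R\in O(r)$ conjugates the pair $(G(I),\mathcal A_I)$ by $R$. The Haar average of these pairs lies in the convex hull of their compact orbit. By Carathéodory's theorem it is a finite convex combination of them. Take the corresponding mixture of copies of the sphere, translated so as to be disjoint. Both $G(I)$ and $\mathcal A_I$ are linear in the distribution. For the mixture, therefore, $G(I)=aI$ with $a>0$, and $\mathcal A_I$ commutes with conjugation by $O(r)$.

The self-adjoint operator $\mathcal A_I$ annihilates $I$. The traceless symmetric matrices form an irreducible representation of $O(r)$, so $\mathcal A_I$ acts on them as a scalar. By the equality case of Lemma 4, this scalar is $\gamma_ra$.

Now $M_*=(a+\epsilon)I=F(I)$ is a fixed point, and $\mathcal A_{M_*}=\mathcal A_I/(a+\epsilon)$ has norm less than one. Hence $M_*$ attracts a neighborhood of itself, and so also a neighborhood of $I$.

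For $d>r$, place the same distribution in the first $r$ coordinates. In block form,
$$J_M=\begin{pmatrix}I\\ M_{21}M_{11}^{-1}\end{pmatrix}J_{M_{11}} .$$
The block $M_{11}$ follows the $r$-dimensional iteration and tends to $(a+\epsilon)I$. The full limit exists by Lemma 2 and satisfies $M_{21}=\frac{a}{a+\epsilon}M_{21}$. Thus $M_{21}=0$ and $M_{22}=\epsilon I$. ∎

The example with $r=d>2m$ has two further consequences. For small $\epsilon$, the start $M_0=I$ lands exactly on an unstable fixed point that violates the eigenvalue bound, so Theorem 1 does need an exceptional set. Also, for the square-root update $M\mapsto F(M)^{1/2}$ often used in recursive feature machines, the nonzero eigenvalue of the derivative becomes $\gamma_da/(2(a+\epsilon))$. This is below one because $\gamma_d<2$, so the full-rank fixed point is attracting. The collapse is thus tied to using the EJOP itself as the metric, as [1] does.

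### 5.2 A lower bound

With enough classes, $f$ can be an immersion, meaning that $D$ has rank $m$ everywhere. This alone forces rank at least $m$. The absence of a boundary forces one more direction.

> **Range of Ranks**
>
> **Theorem 3.** Suppose $f$ is an immersion. Then every matrix in the closure of $\{G(M):M\in\mathcal P\}$ has rank at least $m+1$. Consequently, every finite accumulation point of stable fixed points as $\epsilon\to0$ has rank between $m+1$ and $\min(2m,d)$. Each of these ranks occurs for some distribution.

*Proof.* Suppose $G(M^{(j)})\to\bar G$, where the range of $\bar G$ lies in a subspace $V$ with orthonormal basis $u_1,\dots,u_m$. Since $\mathbb E\|J_{M^{(j)}}\|_F^2=\operatorname{tr}G(M^{(j)})$ is bounded, a subsequence of $J_{M^{(j)}}$ converges weakly in $L^2(\mu)$ to a field $J$. This field satisfies $T^\top J=D$ almost everywhere. For $w\perp V$ we have $\mathbb E\|J_{M^{(j)}}^\top w\|^2\to0$, so $J^\top w=0$.

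Let $\sigma>0$ bound the singular values of $D$ from below, and let $\Pi_V$ project onto $V$. At almost every $x$, every unit tangent vector $v$ satisfies
$$\sigma\le\|J^\top v\|\le\|J\|\,\|\Pi_Vv\|.$$
Hence $g(x)=\sup_v\|\Pi_Vv\|^{-2}$ is integrable over $\mathcal X$. In particular, $\Pi_V$ restricted to $\mathcal X$ is a local diffeomorphism somewhere. The image of $\pi(x)=(u_1^\top x,\dots,u_{m-1}^\top x)$ therefore has nonempty interior.

By Sard's theorem, for almost every $y$ in this image, $\Gamma_y=\mathcal X\cap\pi^{-1}(y)$ is a nonempty finite union of smooth closed curves. (If $m=1$, the only fiber is $\mathcal X$.) The unit tangent $v$ of such a curve satisfies $\|\Pi_Vv\|=|u_m^\top v|$. This is a Lipschitz function of arc length, and it vanishes where $u_m^\top x$ is largest. Thus $\int_{\Gamma_y}g=\infty$. As $\pi$ is $1$-Lipschitz, the coarea formula gives
$$\int_{\mathcal X}g\ \ge\ \int\Big(\int_{\Gamma_y}g\Big)\,dy=\infty,$$
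a contradiction.

A fixed point satisfies $M-\epsilon I=G(M)$, so the remaining claims follow from Theorems 1 and 2. ∎

## 6 Consistency of the Estimated Iteration

### 6.1 Bounding $\|\hat G(M)-G(M)\|$

The following bound is uniform in $M$, so one sample can serve for all rounds.

**Theorem 4.** *Let $\mathcal K\subset\mathcal P$ be compact. There is a constant $C$, depending on $\mathcal K$ and the distribution, with the following property. If $0<\delta<1/2$, $0<t\le1/C$ and $C\log(n/\delta)\le k\le n/C$, then with probability at least $1-\delta$,*
$$\sup_{M\in\mathcal K}\|\hat G(M)-G(M)\|\le C(\xi+\xi^2),\qquad\xi=t+\frac1t\left[\Big(\frac kn\Big)^{1/m}+\sqrt{\frac{\log(n/\delta)}{k}}\right].$$

*Proof.* Implied constants below are uniform in $M\in\mathcal K$ and in all points. By smoothness and compactness, for $p,y\in\mathcal X$ we have $T_yT_y^\top-T_pT_p^\top=O(\|y-p\|)$, as well as
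$$(I-T_pT_p^\top)(y-p)=O(\|y-p\|^2),\qquad f(y)-f(p)=D_p^\top T_p^\top(y-p)+O(\|y-p\|^2). \tag{5}$$

*Projection.* Let $z=x\pm te_j$ with $x\in\mathcal X$, and let $p$ be an $M$-nearest point of $\mathcal X$ to $z$. Then $p-z=O(t)$ and $T_p^\top M(p-z)=0$, so $T_x^\top M(p-z)=O(t^2)$. By (5), $p-x=T_xb+O(t^2)$ with $b=T_x^\top(p-x)$. Solving for $b$ gives
$$b=\pm t\,(T_x^\top MT_x)^{-1}T_x^\top Me_j+O(t^2),$$
and therefore
$$f(p)=f(x)\pm t\,J_M(x)^\top e_j+O(t^2). \tag{6}$$

*Location of the neighbors.* For $y\in\mathcal X$, the first part of (5) and $T_p^\top M(p-z)=0$ give
$$\|y-z\|_M^2-\|p-z\|_M^2=\|y-p\|_M^2+2(y-p)^\top M(p-z)=(1+O(t))\,\|y-p\|_M^2. \tag{7}$$
Put $h=(k/n)^{1/m}$. Balls of radius $u\le1$ centered on $\mathcal X$ have mass at least a constant times $u^m$. Apply Chernoff's bound on an $h$-net of $\mathcal X$, which has $O(n)$ points. With probability at least $1-\delta/3$, every $p\in\mathcal X$ has $k$ samples within distance $O(h)$. By (7), the $k$ nearest neighbors of $z$ then also lie within $O(h)$ of $p$.

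*Label noise.* Condition on the inputs. The neighbor set is determined by the signs of the $\binom n2$ differences $\|X_i-z\|_M^2-\|X_l-z\|_M^2$. These are linear forms in $(M,Mz)\in\mathbb R^{d(d+3)/2}$, so at most $n^{d(d+3)}$ neighbor sets occur. By Hoeffding's inequality and a union bound, outside a further event of probability $\delta/3$,
$$f_{n,M}(z)=f(p)+O\Big(h+\sqrt{\log(n/\delta)/k}\Big)$$
for all such $M$ and $z$. With (6), this gives $\hat J_M(x)=J_M(x)+O(\xi)$.

*Averaging.* The matrix $J_MJ_M^\top$ is bounded and Lipschitz in $M\in\mathcal K$. By Hoeffding's inequality on a $1/n$-net of $\mathcal K$, its empirical mean is uniformly within $O(\sqrt{\log(n/\delta)/n})=O(\xi)$ of $G(M)$, with probability at least $1-\delta/3$. Combining the last two estimates proves the theorem. ∎

Choose $k$ and $t$ so that $\xi\to0$, and run $\hat M_{s+1}=\hat G(\hat M_s)+\epsilon I$ from $\hat M_0=M_0$. By Theorem 4, continuity of $F$ and induction, $\hat M_s\to M_s$ in probability for each $s$. So let $d>2m$. For almost every $M_0$, every $\zeta>0$ and every sufficiently large fixed $s$,
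$$\mathbb P\big(\lambda_{2m+1}(\hat M_s)\le(m+1)(2m+1)\epsilon+\zeta\big)\to1\qquad(n\to\infty).$$

### 6.2 Bounding the number of rounds

The plain iteration may linger near an unstable fixed point. Trying $O(m^2)$ small perturbations in each round prevents this, and allows the Euclidean start.

Let $r=2m+1\le d$, $\kappa=\kappa_r$ and $\eta=1/(24\kappa)$. The *probes* of $M$ are $M$ itself and the matrices $M^{1/2}(I\pm\eta H_i)^{-1}M^{1/2}$. Here the $H_i$ are as in Lemma 4, with $U$ the projector onto the top $r$ eigenvectors of $M$. Put $\tilde M_1=\hat G(I)+\epsilon I$. Let $\tilde M_{s+1}$ be a matrix of least determinant among $\hat G(M')+\epsilon I$, as $M'$ ranges over the probes of $\tilde M_s$.

**Theorem 5.** *Let $\mathcal K=\{M\succeq\epsilon I/2:\det M\le4^d\det F(I)\}$. On the event that $\sup_{\mathcal K}\|\hat G-G\|\le\epsilon\eta^3/(4d)$, we have $\lambda_{2m+1}(\tilde M_s)<2\kappa\epsilon$ for some*
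$$s\le1+2(24\kappa)^3\log\det\big(I+\hat G(I)/\epsilon\big).$$

*Proof.* We first show that if $\lambda_r(M)\ge2\kappa\epsilon$, then some probe $M'$ satisfies
$$d+\log\det F(M')\le L(M)-\eta^3. \tag{8}$$
If $\|S-I\|>6\eta$, then $\Delta(M)\ge(6\eta)^2/3\ge\eta^3$, and $M'=M$ works by (3).

Otherwise $\operatorname{tr}(U\,\mathbb EB)\ge r\,(1-\tfrac3{4\kappa})$. Since $\gamma_r=\kappa/(\kappa-1)$, Lemma 4 gives an $i$ with $2\,\mathbb E\|QH_iK\|_F^2\ge1+6\eta$. Take $H=\pm\eta H_i$, with the sign chosen so that $\langle H,S-I\rangle\le0$, and let $M'$ be the corresponding probe. The matrix
$$J=M^{1/2}\Big(K-\frac{QHK}{1+\eta}\Big)$$
is feasible in (4), and
$$\operatorname{tr}(J^\top M'^{-1}J)\le\operatorname{tr}\big(K^\top(I+H)K\big)-\frac{\|QHK\|_F^2}{1+\eta}.$$
Also $-\log\det(I+H)\le-\operatorname{tr}H+\eta^2/(2(1-\eta))$. Hence
$$L(M')-L(M)\le\langle H,S-I\rangle+\frac{\eta^2}2\Big(\frac1{1-\eta}-\frac{1+6\eta}{1+\eta}\Big)\le-\eta^3.$$
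Now (8) follows from (3) applied to $M'$.

On the stated event, each of $F$ and $\hat G+\epsilon I$ is at most $1+\eta^3/(4d)$ times the other on $\mathcal K$, in the semidefinite order. So (2) gives $L(\tilde M_s)\le d+\log\det\tilde M_s+\eta^3/4$. As long as $\lambda_r(\tilde M_s)\ge2\kappa\epsilon$, inequality (8) then yields
$$\log\det\tilde M_{s+1}\le\log\det\tilde M_s-\eta^3/2 .$$
By induction all probes used so far lie in $\mathcal K$, because $\det\tilde M_1\le2^d\det F(I)$ and every probe of $M$ lies between $M/2$ and $2M$. The bound on $s$ follows from $\tilde M_s\succeq\epsilon I$. ∎

## 7 A Classification Example

The discarded directions can be relevant to the labels. Let $X$ be uniform on the unit circle, let $0<b_2<b_1\le1/9$, and consider three classes with
$$f(x)=\tfrac13(1,1,1)+\sqrt{b_1/6}\;x_1\,(2,-1,-1)+\sqrt{b_2/2}\;x_2\,(0,1,-1).$$
Where $x_1<0$, the Bayes rule chooses between classes 2 and 3 by the sign of $x_2$. A single round gives $G(I)=\frac18\operatorname{diag}(3b_1+b_2,\ b_1+3b_2)$, whose condition number is below $3$.

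**Proposition 1.** *For this distribution, every orbit of (1) converges to the same diagonal matrix $M_\infty$. As $\epsilon\to0$,*
$$\frac{(M_\infty)_{22}}{(M_\infty)_{11}}\sim\frac{\epsilon}{b_1-b_2},\qquad\det M_\infty\to\frac{b_2^2}{4}.$$

*Proof.* For a uniform angle $\theta$ and $u,v>0$,
$$\mathbb E\,\frac{\cos^2\theta}{u^2\cos^2\theta+v^2\sin^2\theta}=\frac1{u(u+v)}.$$
With $\Lambda=\operatorname{diag}(b_1,b_2)$, this gives
$$L(M)=\frac{\operatorname{tr}(\Lambda M^{-1/2})}{\operatorname{tr}M^{1/2}}+\epsilon\operatorname{tr}M^{-1}+\log\det M .$$
By Lemma 1, fixed points are critical points of $L$. Stationarity under rotations of $M$ forces $M^{-1/2}$ to commute with $\Lambda$. Thus $M=\operatorname{diag}(p/\rho,\ p\rho)$ for some $p,\rho>0$. On such matrices,
$$L=\frac{\psi(\rho)}p+2\log p,\qquad\psi(\rho)=\frac{b_2+b_1\rho}{1+\rho}+\epsilon\Big(\rho+\frac1\rho\Big).$$
A critical point has $p=\psi(\rho)/2$ and
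$$(b_1-b_2)\Big(\frac{\rho}{1+\rho}\Big)^2=\epsilon(1-\rho^2).$$
The left side increases in $\rho$ and the right side decreases, so there is exactly one solution. It satisfies $\rho^2\sim\epsilon/(b_1-b_2)$, whence $p\to b_2/2$. Lemma 2 gives convergence from every start. ∎

The limit is unbounded as $\epsilon\to0$, so there is no conflict with Theorem 3. After normalization it tends to $e_1e_1^\top$, however close $b_2$ is to $b_1$. That metric identifies $(x_1,x_2)$ with $(x_1,-x_2)$, and given $x_1$ alone, classes 2 and 3 are equally likely.

## 8 Conclusion

On an $m$-dimensional manifold, feeding the EJOP back into its own estimator leaves at most $2m$ directions above the scale of the ridge, from almost every start and for every labelling. The bound is exact, and the lost directions can carry class information. Our results concern local averaging with a positive ridge. The iteration with $\epsilon=0$, and predictors that extrapolate differently, such as kernel ridge regression, are not covered.
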